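# Predictive recovery filters for constrained linear systems under unknown linear controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter can destabilize a loop that is stable without it. Stability filters prevent this, but they must be told the target. We show that neither the target nor the controller has to be known if the controller is linear. The setting is a known linear system with measured state, bounded disturbances and a convex, strictly recursively feasible safety filter. We construct one deterministic filter that changes only the plant input and satisfies the constraints for all proposals. For every stabilizing linear time-invariant controller whose output stays bounded, of any order and with any unmeasured reference, the number of interventions is at most a constant times the number of steps at which the *unfiltered* loop is not certified safe with margin $\varepsilon$. The constant is polynomial in $1/\varepsilon$, the output bound, and the gain and time constant of the unfiltered loop. If the unfiltered response is eventually safe with a margin, the filter therefore stops intervening and that response is recovered. A second filter, without the polynomial bound, achieves this recovery under unknown integral action. Examples show that recovery can fail for every continuous memoryless filter, can be impossible for exponentially unstable controllers, and can require exponentially many interventions for contractive nonlinear controllers.

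**Keywords:** Predictive safety filters, Stability and recursive feasibility, Anti-windup, Online learning

## 1. Introduction

A predictive safety filter (Wabersich and Zeilinger, 2018, 2021) overrides a proposed input whenever it cannot find a safe backup plan for it. Its main attraction is modularity, since it needs no knowledge of the controller or of its objective. This modularity does not extend to stability. The controller reacts to every correction, and its reaction can make the next correction necessary. A stable loop can thus acquire spurious equilibria and limit cycles, as shown for barrier function filters by Mestres et al. (2025).

Didier et al. (2024) exclude such behavior by enforcing the decrease of a Lyapunov function centered at a prescribed equilibrium. The filter then has to know where the system should go. Consider their lane keeping example when the driver, after an emergency intervention, decides to overtake. A filter that stabilizes the original lane now opposes the driver. Ideally, it would bring the vehicle onto the trajectory that the driver would have produced alone, and then stop intervening. However, it can neither observe the driver's intention nor change what the driver sees. Each proposal mixes an unknown intention with an unknown reaction to earlier corrections.

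In this work, we show that this ideal behavior can be guaranteed for linear systems with convex constraints. A single filter achieves it for all stabilizing linear controllers with bounded output, whenever the unfiltered trajectory is eventually safe with a margin.

### 1.1 Related work and contribution

The stability filters of Didier et al. (2024) and Milios et al. (2024) cover nonlinear systems and stabilize arbitrary proposals, but only towards an equilibrium or reference supplied to the filter. The present filter is restricted to linear systems and does not repair a destabilizing controller. In return, it preserves the behavior of a stabilizing controller without being told what that behavior is.

Whether a given filter preserves the stability of a given linear state feedback is studied by Mousavi et al. (2026), who obtain sufficient matrix inequalities, and for planar systems by Kiss et al. (2026). Autenrieb et al. (2026) reduce the cumulative intervention for a fixed state feedback by learning its cost-to-go offline. In contrast to these works, we *i)* use no information about the controller and *ii)* allow hidden controller states and time-varying references. For finite-state systems, the duration of a correction is bounded by Bloem et al. (2015).

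Recovery of the unconstrained response is the goal of anti-windup control (Teel and Kapoor, 1997; Zaccarian and Teel, 2011). Those schemes act on the state or on the measurements of the controller, which a filter cannot do. The closest scheme that modifies only the control signal is the inner-loop reference governor of Kalabić and Di Cairano (2018). It is built around a duplicate of the controller, in their example a PID model of a driver with unknown parameters. We are not aware of an earlier input-only filter with a recovery guarantee for all stable stabilizing linear controllers.

Several ingredients of the construction are known:

- Estimation in the coordinates of Youla et al. (1976) goes back to Hansen et al. (1989), there for an unknown plant.
- Shrinking an invariant set towards a reference follows Blanchini and Miani (2000). Counterfactual trajectories are tracked for regret minimization by Xu (2026).
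- The update is a perceptron step (Novikoff, 1962). Finite mistake bounds in adaptive control appear in Bondarko and Yakubovich (1992) and Ho et al. (2021).
- The schedule of tunings follows Levin (1973), and the counting argument in Section 5 is related to the eluder dimension of Russo and Van Roy (2013).

The new step is a withdrawal rule that works for *every* estimate in a convex set, including estimates that describe unstable controllers. The rule either ends the interventions or forces a rejection that improves the estimate. No probing signal or excitation condition is needed.

Section 2 states the problem and Section 3 defines the filter. The recovery guarantee is proved in Section 4 and extended to integral action in Section 5. Section 6 gives a design for polytopic constraints and the limiting examples.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tuple of matrices, and $\mathcal B(x,r)$ for a closed ball. The Euclidean projection onto a closed convex set $\mathcal S$ is $P_{\mathcal S}$, and $P_r$ projects onto the ball of radius $r$ about the origin. Sequences vanish at negative times, $(G*d)_t=\sum_{k\ge0}G_kd_{t-k}$, and $\|\mathbf w\|=\sup_t\|w_t\|$. The identity matrix is $\mathbb I$.

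## 2. Preliminaries

We consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\ w_t\in\mathcal W, \tag{1}$$

with measured state and constraints $z_t:=(x_t,u_t)\in\mathcal Z$. The set $\mathcal W$ is compact and contains the origin. A gain $K$ is fixed such that $A_K=A+BK$ is Schur. The underlying safety filter enters only through the set of state-input pairs that it certifies.

**Assumption 1 (Certified set).** A nonempty compact convex set $\mathcal C\subseteq\mathcal Z$, with projection $\mathcal X$ onto the state space, and a number $\sigma>0$ are given such that

$$\mathcal B(Ax+Bu+w,\sigma)\subseteq\mathcal X\qquad\text{for all }(x,u)\in\mathcal C,\ w\in\mathcal W.$$

This is recursive feasibility for a slightly enlarged disturbance set, see Section 6.1. Let $D$ be the diameter of $\mathcal C$ and $\bar u=\max_{(x,u)\in\mathcal C}\|u\|$. Given a proposal $p_t$, the safety filter solves

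$$\min_u\ \|u-p_t\|^2\quad\text{s.t.}\quad(x_t,u)\in\mathcal C. \tag{2}$$

A general *filter* computes $u_t$ from the states and proposals up to time $t$. Its correction is $d_t=u_t-p_t$, and $I_t=\#\{j\le t: d_j\ne0\}$ is its number of interventions.

The proposals are generated by a controller

$$\eta_{t+1}=F\eta_t+Ez_t+r^\eta_t,\qquad p_t=H\eta_t+Lx_t+r^p_t. \tag{3}$$

Its order, matrices and initial state are unknown. So is the sequence $r_t=(r^\eta_t,r^p_t)$, which models references, feedforward terms and noise. The controller is *stabilizing* if the interconnection of (1) and (3) with $u=p$ has a Schur system matrix, and *stable* if $F$ is Schur. Stable controllers include static and delayed feedback, lead-lag elements, and observer-based feedback whose observer uses the applied input. Their proposals are bounded whenever $r$ is bounded and $z_t\in\mathcal C$ for all $t$.

**Definition 2 (Unfiltered response).** The unfiltered response $z^\circ$ is the state-input trajectory obtained with $u=p$ and the same $x_0$, $\eta_0$, $w$ and $r$. For $\varepsilon>0$, let

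$$\mathcal C_\varepsilon=\{z:\mathcal B(z,\varepsilon)\subseteq\mathcal C\},\qquad V_t^\varepsilon=\#\{j\le t: z_j^\circ\notin\mathcal C_\varepsilon\}.$$

The aim is to bound $I_t$ in terms of $V^\varepsilon_t$, although $z^\circ$ is no longer observed after the first intervention. For a stabilizing controller, linearity gives

$$z-z^\circ=G*d,\qquad G_0=\begin{bmatrix}0\\ \mathbb I\end{bmatrix},\qquad\|G_k\|_F\le\Gamma\lambda^k, \tag{4}$$

with unknown $G$, $\Gamma>0$ and $\lambda\in(0,1)$.

## 3. Predictive recovery filter

We first factor the known plant out of (4). Let

$$\Phi_0=\begin{bmatrix}0\\ \mathbb I\end{bmatrix},\qquad\Phi_k=\begin{bmatrix}\mathbb I\\ K\end{bmatrix}A_K^{k-1}B\quad(k\ge1),\qquad T_k=[-K\ \ \mathbb I]\,G_k.$$

The difference $z-z^\circ$ solves (1) without disturbance from the zero state, and $[-K\ \ \mathbb I](z-z^\circ)=T*d$. Hence

$$z-z^\circ=\Phi*T*d,\qquad T_0=\mathbb I. \tag{5}$$

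Fix $g\ge1$ that bounds $\|[-K\ \ \mathbb I]\|$, $\sum_k\|\Phi_k\|$ and $\sup_{k\ge0}\big\|\left[\begin{smallmatrix}\mathbb I\\K\end{smallmatrix}\right]A_K^k[A\ \ B]\big\|$. For any sequence $e$, the state component of $(\Phi*e)_{t+1}$ equals $[A\ \ B](\Phi*e)_t$. Variation of constants then gives

$$\|(\Phi*e)_t\|\le g\Big(\|(\Phi*e)_{s-1}\|+\max_{s\le j\le t}\|e_j\|\Big),\qquad 0\le s\le t. \tag{6}$$

A *tuning* $(\varepsilon,b,M,\ell)$ consists of a margin $\varepsilon\in(0,D]$, a bound $b>0$ for the corrections, a radius $M>0$ and an integer memory $\ell\ge1$. It determines

$$\Lambda=\frac{gbM\sqrt\ell}{\varepsilon},\qquad N_1=1+\Big\lceil\Big(1+\frac D\sigma\Big)\ln\frac{8gD}{\varepsilon}\Big\rceil,\qquad N_2=\lceil8\ell\Lambda\rceil,\qquad N=N_1+N_2+1.$$

An *estimate* of $(T_1,\dots,T_\ell)$ is a tuple $\Theta=(\Theta_1,\dots,\Theta_\ell)$ of $m\times m$ matrices with $\|\Theta\|_F\le M$, extended by zero to all other indices. The corresponding estimate of the unfiltered response is

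$$\hat z=(\hat x,\hat u):=z-\Phi*(d+\Theta*d). \tag{7}$$

The current input cancels in (7), so $\hat z_t$ is available before $u_t$ is chosen. For fixed $\Theta$, we also have $\hat x_{t+1}=[A\ \ B]\hat z_t+w_t$.

The filter operates in *rounds*. During a round, the tuning and $\Theta$ are fixed, and (7) is evaluated with this $\Theta$ on the whole past. At each step a test point $y_t$ is formed, and the round continues as long as $y_t\in\mathcal C$. A round starting at time $\tau$ proceeds as follows.

**Synchronization.** For $\tau\le t<s:=\tau+N_1$, set $y_t=\hat z_t$ and $\theta_t=\rho^{t-\tau}$, where $\rho=D/(D+\sigma)$. If $y_t\in\mathcal C$, apply a solution of

$$\min_u\ \|u-p_t\|^2\quad\text{s.t.}\quad(x_t,u)\in(1-\theta_t)\hat z_t+\theta_t\,\mathcal C. \tag{8}$$

The shrinking set in (8) plays the role of a Lyapunov constraint. The analysis uses only feasibility of the applied input.

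**Withdrawal.** At time $s$, predict the corrections that would make the residual $d+\Theta*d$ vanish:

$$h_t=d_t\quad(t<s),\qquad h_t=-(\Theta*h)_t\quad(t\ge s).$$

- *Case I.* If $\|h_t\|\le b$ for all $s\le t<s+N_2$, fade them out with $a_t=\max\{0,\,1-(t-s+1)/N_2\}$.
- *Case II.* Otherwise, follow them with $a_t=1$ for $t<s+N_2$, and set $a_t=0$ afterwards.

For $t\ge s$, set $y_t=(x_t,\,p_t+a_th_t)$. If $y_t\in\mathcal C$, apply $u_t=p_t+a_th_t$.

**Update.** At the first time with $y_t\notin\mathcal C$, apply (2) and end the round. With the linear map $R_t\Theta:=(\Phi*\Theta*d)_t$, set

$$\nu_t=\frac{y_t-P_{\mathcal C}y_t}{\|y_t-P_{\mathcal C}y_t\|},\qquad\Theta^+=P_M\big(\Theta+\mu R_t^\top\nu_t\big),\qquad\mu=\frac{\varepsilon}{2g^2b^2\ell}. \tag{9}$$

A round may last forever, but it contains at most $N$ interventions. Since a suitable tuning depends on the controller, we interleave all tunings of a geometric family.

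> **Algorithm 1: Recovery filter online algorithm**
>
> 1. Set $\Theta^{(i)}=0$ for all levels $i\ge0$.
> 2. Apply $u_t=p_t$ until $(x_t,p_t)\notin\mathcal C$. At that step, apply (2).
> 3. For $j=1,2,\dots$:
>    - Let $i(j)$ be the largest $i$ such that $64^i$ divides $j$.
>    - From the next step on, play one round of level $i=i(j)$. It has the tuning $(2^{-i}D,\,2^i,\,2^i,\,2^i)$ and uses and updates $\Theta^{(i)}$.

**Remark 3.** Every controller of interest yields an estimate in a ball, which is convex. The ball also contains estimates whose predicted corrections grow. Case II exploits them: the true corrections are bounded, so following the prediction must lead to a rejection, which is used in (9). The rejected input is never applied.

## 4. Main theoretical result

We first specify when a tuning is adequate. We then show that rounds are feasible, that the test point is close to $\hat z$, and that only a limited number of rounds can end.

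**Definition 4 (Valid tuning).** A tuning is valid for a stabilizing controller and a closed-loop trajectory if $\|d_t\|\le b$ for all $t$, the tuple $\Theta^\circ=(T_1,\dots,T_\ell)$ satisfies $\|\Theta^\circ\|_F\le M$, and

$$g^2b\sum_{k>\ell}\|G_k\|\le\varepsilon/4. \tag{10}$$

**Proposition 5.** Let Assumption 1 hold and let a round start at $x_\tau\in\mathcal X$. For any tuning, estimate, proposals and disturbances in $\mathcal W$, problems (2) and (8) are feasible whenever they are called, and $z_t\in\mathcal C$ throughout the round. If the withdrawal stage is reached, then $\|z_{s-1}-\hat z_{s-1}\|\le\varepsilon/(8g)$.

*Proof.* Every applied pair lies in $\mathcal C$. For (8), this follows from $\hat z_t\in\mathcal C$ and convexity. The next state therefore lies in $\mathcal X$, where (2) is feasible.

Problem (8) is feasible at $t=\tau$ because $\theta_\tau=1$. Suppose that $z_t=(1-\theta_t)\hat z_t+\theta_tc$ with $c\in\mathcal C$, and that $\hat z_{t+1}\in\mathcal C$. With $x'=[A\ \ B]c+w_t$, we have

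$$x_{t+1}=(1-\theta_t)\hat x_{t+1}+\theta_tx'.$$

Both $x'$ and $\hat x_{t+1}$ lie in $\mathcal X$, so their distance is at most $D$. By Assumption 1, $x''=x'+\frac\sigma D(x'-\hat x_{t+1})$ lies in $\mathcal X$. Since $x'=\rho x''+(1-\rho)\hat x_{t+1}$,

$$x_{t+1}=(1-\theta_{t+1})\hat x_{t+1}+\theta_{t+1}x''.$$

Choose $u''$ with $(x'',u'')\in\mathcal C$. Then $(1-\theta_{t+1})\hat u_{t+1}+\theta_{t+1}u''$ is feasible for (8) at time $t+1$.

Finally, $\|z_{s-1}-\hat z_{s-1}\|\le\rho^{N_1-1}D\le\varepsilon/(8g)$, because $\ln(1/\rho)\ge\sigma/(D+\sigma)$. $\square$

**Proposition 6.** Let Assumption 1 hold. If a round ends at time $t$ and $\|d_j\|\le b$ for all $j<t$, then $\|y_t-\hat z_t\|\le\varepsilon/4$.

*Proof.* For $t<s$ the difference is zero, so let $t\ge s$. Put $a_j=1$ for $j<s$, $\bar d_j=a_jh_j$ and $e=\bar d+\Theta*\bar d$. The sequences $\bar d$ and $d$ agree before time $t$. Since $\hat z_t$ does not depend on $u_t$, (7) gives

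$$y_t-\hat z_t=(\Phi*e)_t,\qquad z_{s-1}-\hat z_{s-1}=(\Phi*e)_{s-1}.$$

The recursion for $h$ yields

$$e_j=\sum_{k=1}^\ell(a_{j-k}-a_j)\,\Theta_kh_{j-k},\qquad j\ge s.$$

*Case I.* We have $|a_{j-k}-a_j|\le\ell/N_2$. This factor vanishes if $j-k\ge s+N_2$, and otherwise $\|h_{j-k}\|\le b$. As $\sum_k\|\Theta_k\|\le M\sqrt\ell$, it follows that $\|e_j\|\le\ell^{3/2}bM/N_2\le\varepsilon/(8g)$.

*Case II.* There is $j^*\in[s,s+N_2)$ with $\|h_{j^*}\|>b$. If $t>j^*$, then $d_{j^*}=h_{j^*}$, contrary to the hypothesis. Hence $t\le j^*$, and $e_j=0$ for $s\le j\le t$.

In both cases, the claim follows from (6) and Proposition 5. $\square$

**Proposition 7.** Let Assumption 1 hold. Consider rounds that share one valid tuning and one estimate, which starts at zero and is changed only by (9). Arbitrary certified inputs may be applied between them. Then at most $4\Lambda^2+(8\Lambda+2)V_t^\varepsilon$ of these rounds end by time $t$.

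*Proof.* Let $R=gb\sqrt\ell$. Then $\|R_t\|\le R$, $\Lambda=RM/\varepsilon$ and $\mu^2R^2=\mu\varepsilon/2$. By (5), (7) and (10),

$$\|\hat z_t-z_t^\circ-R_t(\Theta^\circ-\Theta)\|\le\varepsilon/4. \tag{11}$$

Let a round end at time $t$. Since $P_M$ is nonexpansive and fixes $\Theta^\circ$,

$$\|\Theta^\circ-\Theta^+\|_F^2-\|\Theta^\circ-\Theta\|_F^2\le-2\mu\,\nu_t^\top R_t(\Theta^\circ-\Theta)+\mu\varepsilon/2. \tag{12}$$

Suppose that $z_t^\circ\in\mathcal C_\varepsilon$. Convexity gives $\nu_t^\top(y_t-c)\ge0$ for all $c\in\mathcal C$, and the choice $c=z_t^\circ+\varepsilon\nu_t$ yields

$$\nu_t^\top(y_t-z_t^\circ)\ge\varepsilon. \tag{13}$$

With Proposition 6 and (11), this implies $\nu_t^\top R_t(\Theta^\circ-\Theta)\ge\varepsilon/2$. The right side of (12) is then at most $-\mu\varepsilon/2$.

If $z_t^\circ\notin\mathcal C_\varepsilon$, the right side of (12) is at most $4\mu RM+\mu\varepsilon/2=(8\Lambda+1)\mu\varepsilon/2$. Rounds end at distinct times, so at most $V_t^\varepsilon$ rounds of this second kind end by time $t$.

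The squared distance is nonnegative and initially at most $M^2=4\Lambda^2\cdot\mu\varepsilon/2$. Hence at most $4\Lambda^2+(8\Lambda+1)V_t^\varepsilon$ rounds are of the first kind. Adding the two counts proves the claim. $\square$

We can now state the main result.

**Theorem 8 (Recovery of the unfiltered response).** Let Assumption 1 hold, let $x_0\in\mathcal X$, and apply Algorithm 1 with arbitrary disturbances in $\mathcal W$.

1. For all proposals, the algorithm is recursively feasible and $z_t\in\mathcal Z$ for all $t$.
2. Let the proposals be generated by a stabilizing controller (3) and satisfy $\|p_t\|\le\bar p$ for all $t$. For every $\varepsilon>0$, there is a constant $C$ such that
$$I_t\le C\,V_t^\varepsilon\qquad\text{for all }t.$$
3. If, in addition, $z^\circ_t\in\mathcal C_\varepsilon$ for all $t\ge t^*$, then $u_t=p_t$ for all $t\ge Ct^*$, and $z_t-z_t^\circ\to0$ exponentially.

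The constant $C$ is bounded by a polynomial of fixed degree in $\Gamma$, $1/(1-\lambda)$, $\bar p$ and $1/\varepsilon$, whose coefficients depend only on $g$, $D$, $\sigma$ and $\bar u$.

*Proof.* Part 1 follows from Assumption 1 and Proposition 5.

*A valid level.* Let $i\ge0$ be minimal with

$$2^i\ge\max\Big\{\bar p+\bar u,\ \frac{g\Gamma}{1-\lambda},\ \frac D\varepsilon,\ \frac{24g^2\Gamma}{D(1-\lambda)^4}\Big\}. \tag{14}$$

At this level, $b=M=\ell=2^i$ and the margin is $D/\ell\le\varepsilon$. The first two terms in (14) give $\|d_t\|\le b$ and $\|\Theta^\circ\|_F\le M$. Since $\lambda^\ell\le e^{-(1-\lambda)\ell}\le6/((1-\lambda)\ell)^3$, the last term gives

$$g^2\ell\sum_{k>\ell}\|G_k\|\le\frac{6g^2\Gamma}{\ell^2(1-\lambda)^4}\le\frac D{4\ell}.$$

The tuning of level $i$ is thus valid. Let $\Lambda_i=g\,2^{7i/2}/D$ be its value of $\Lambda$.

*Number of rounds.* If $V_t^\varepsilon=0$, induction shows that $z=z^\circ$ up to time $t$, so $I_t=0$. Let $V_t^\varepsilon\ge1$, let $J$ be the number of rounds ended by time $t$, and put $J'=\lfloor J/64^i\rfloor$. Exactly $J'-\lfloor J'/64\rfloor\ge J'/2$ of these rounds have level $i$. Proposition 7 and $V_t^{D/\ell}\le V_t^\varepsilon$ give

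$$J+1\le64^i(J'+1)\le c_1V_t^\varepsilon,\qquad c_1:=64^i(8\Lambda_i^2+16\Lambda_i+5). \tag{15}$$

*Number of interventions.* The value of $N$ at level $k$ is at most $c_032^k$, where $c_0$ depends only on $g$, $D$ and $\sigma$. The sum of these values over the first $J+1$ rounds is therefore at most

$$\sum_{k\ge0}\frac{J+1}{64^k}\,c_032^k=2c_0(J+1). \tag{16}$$

Including step 2 of the algorithm, $I_t\le1+2c_0c_1V_t^\varepsilon$. Part 2 follows with $C=1+(2c_0+2^i)c_1$, which is polynomially bounded by (14).

*Time of the last intervention.* The case $t^*=0$ has been covered, so let $t^*\ge1$. Step 2 ends before $t^*$ or never. By (15), at most $c_1t^*$ rounds are ever started.

Consider a round that starts at $\tau$ and ends at some $t\ge t^*$, and let $N$ refer to this round. If $t-\tau\ge N+2^i$, then $y_t=(x_t,p_t)$ and the preceding $2^i$ corrections vanish. By (4) and (10),

$$\|y_t-z_t^\circ\|=\Big\|\sum_{k>2^i}G_kd_{t-k}\Big\|\le\varepsilon.$$

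This gives $y_t\in\mathcal C$, a contradiction. Every round that ends thus contains at most $N+2^i$ steps from $t^*$ on. The final round intervenes only during its first $N$ steps. By (16), $d_t=0$ for all $t\ge t^*+(2c_0+2^i)c_1t^*=Ct^*$. Exponential convergence follows from (4). $\square$

The theorem implies a finite-gain recovery property in the sense of Teel and Kapoor (1997). It also gives robust stability on all of $\mathcal X$ with respect to an equilibrium that the filter does not know.

**Corollary 9.** Let Assumption 1 hold and apply Algorithm 1.

(a) Under the hypotheses of Theorem 8, part 2, and if $\mathcal C_{2\varepsilon}\neq\emptyset$,

$$\sum_t\|z_t-z_t^\circ\|^2\le C\Big(\frac{\Gamma(\bar p+\bar u)}{(1-\lambda)\varepsilon}\Big)^2\sum_t\operatorname{dist}(z_t^\circ,\mathcal C_{2\varepsilon})^2.$$

(b) Let the controller be stable and stabilizing, with constant $r$. Let $(x^*,\eta^*)$ be the equilibrium of the undisturbed, unfiltered loop, and assume that its state-input pair $z^*$ lies in the interior of $\mathcal C$. For every bounded set of initial states $\eta_0$, there are $c>0$ and $\lambda\in(0,1)$ such that, for all $x_0\in\mathcal X$ and all disturbances in $\mathcal W$,

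$$\|z_t-z^*\|\le c\lambda^te_0+c\|\mathbf w\|,\qquad e_0:=\|(x_0-x^*,\eta_0-\eta^*)\|.$$

*Proof.* (a) If $z_t^\circ\notin\mathcal C_\varepsilon$, then $\operatorname{dist}(z_t^\circ,\mathcal C_{2\varepsilon})\ge\varepsilon$. Combine this with $\sum_t\|d_t\|^2\le(\bar p+\bar u)^2CV^\varepsilon_\infty$ and Young's inequality in (4).

(b) The bound $\bar p$ is uniform over the stated trajectories. For suitable $c_2$ and $\lambda$, both (4) and $\|z_t^\circ-z^*\|\le c_2(\lambda^te_0+\|\mathbf w\|)$ hold. Choose $\varepsilon$ with $z^*\in\mathcal C_{3\varepsilon}$.

If $c_2\|\mathbf w\|>\varepsilon$, then $\|z_t-z^*\|\le D\le(Dc_2/\varepsilon)\|\mathbf w\|$. If $c_2\|\mathbf w\|\le\varepsilon$ and $c_2e_0\le\varepsilon$, then $z=z^\circ$. In the remaining case, $e_0$ is bounded and exceeds $\varepsilon/c_2$, and Theorem 8, part 3, applies with a uniform $t^*$. By (4), $\|z_t-z_t^\circ\|\le c_3\lambda^t\le(c_3c_2/\varepsilon)\lambda^te_0$ with a uniform $c_3$. $\square$

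**Remark 10.** All arguments hold trajectory by trajectory, so $r$ may depend on the past in any way. Nonlinear terms in the controller can be placed in $r$, and they then enter the bound through $z^\circ$. If a valid tuning is known, it can be used in every round, which gives the smaller bound $I_t\le1+N\big(1+4\Lambda^2+(8\Lambda+2)V_t^\varepsilon\big)$. The exponents have not been optimized.

## 5. Extension to integral action

Integrators wind up during interventions, so that no bound $\bar p$ is available. We now allow every $F$ whose eigenvalues lie in the open unit disc, except for a semisimple eigenvalue at 1. This includes multivariable PID controllers. The filter is not told whether integrators are present or on which directions they act.

A *hypothesis* is a pair $\chi=(\Pi,\Theta)$ of an orthogonal projector on $\mathbb R^m$ and an estimate. Define

$$d_t^\Pi=d_t-\Pi d_{t-1},\qquad\hat z^\chi=z-\Phi*(d^\Pi+\Theta*d^\Pi).$$

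> **Algorithm 2: Recovery filter for integral action**
>
> Perform step 2 of Algorithm 1. Start at level 0 with an empty list of cuts, and repeat the following with the tuning of the current level.
>
> 1. Choose a hypothesis $\chi$ that satisfies all cuts and $\|d_j^\Pi\|\le b/2$ for all past $j$. While there is none, raise the level by one and delete the cuts.
> 2. Play a round with $\hat z^\chi$ in place of $\hat z$, and with $h$ continuing $d^\Pi$ in place of $d$. During withdrawal, use $y_t=(x_t,\,p_t+\Pi d_{t-1}+f_t)$. Here $f_t=a_th_t$ for $t<s+N_2$ and $f_t=-P_\delta(\Pi d_{t-1})$ afterwards, with $\delta=\varepsilon/(4g(1+M\sqrt\ell))$.
> 3. If $y_t\notin\mathcal C$, apply (2) and end the round. In place of the update of $\Theta$, record the cut $\nu_t^\top(\hat z_t^\chi-\hat z_t^{\chi'})\ge\varepsilon/4$ on future hypotheses $\chi'$. Also end the round if an applied input gives $\|d_t^\Pi\|>b$.

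Step 1 terminates because $(0,0)$ is admissible at a high enough level without cuts. It is a nonconvex feasibility problem, and we make no efficiency claim for this filter.

**Theorem 11 (Recovery under integral action).** Let Assumption 1 hold and let $x_0\in\mathcal X$. Algorithm 2 ensures $z_t\in\mathcal Z$ for all proposals and all disturbances in $\mathcal W$. Suppose that the controller (3) is stabilizing, $F$ is as above, $r$ is bounded, and $z_t^\circ\in\mathcal C_{\varepsilon^*}$ for some $\varepsilon^*>0$ and all $t\ge t^*$. Then there are finitely many interventions and $z_t-z_t^\circ\to0$.

*Proof.* Proposition 5 holds unchanged, which gives constraint satisfaction. Before a round ends, all values of $d^\Pi$ have norm at most $b$. The proof of Proposition 6 thus applies to $d^\Pi$, and the terms containing $P_\delta$ contribute at most $g(1+M\sqrt\ell)\delta=\varepsilon/4$. At every rejection, therefore,

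$$\|y_t-\hat z_t^\chi\|\le\varepsilon/2. \tag{17}$$

*The true hypothesis.* Let $\Pi^\circ$ project onto $H\ker(\mathbb I-F)$. Split $\eta$ along $\ker(\mathbb I-F)$ and the stable subspace of $F$. The first component has bounded increments and the second is bounded. Hence both $d^{\Pi^\circ}_t$ and $d_t-d_{t-1}$ are bounded.

For $\bar\eta\in\ker(\mathbb I-F)$, the loop with $w=0$, $r=0$ and constant $d=-H\bar\eta$ has the equilibrium $(x,\eta)=(0,\bar\eta)$, at which $z=0$. Since the loop is Schur, $\sum_kG_k\Pi^\circ=0$. Consequently $G_k'=G_k+\sum_{j<k}G_j\Pi^\circ$ decays exponentially. Comparing coefficients gives $G*d=G'*d^{\Pi^\circ}$.

Let $\chi^\circ$ consist of $\Pi^\circ$ and the matrices $[-K\ \ \mathbb I]G'_k$ for $1\le k\le\ell$. At every sufficiently high level, $\chi^\circ$ is a hypothesis, $\varepsilon\le\varepsilon^*$, and

$$\|d_t^{\Pi^\circ}\|\le b/2,\qquad\|\hat z_t^{\chi^\circ}-z_t^\circ\|\le\varepsilon/4\qquad\text{for all }t. \tag{18}$$

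*The level is bounded.* Otherwise, such a level is entered after time $t^*$. By (13), (17) and (18), $\chi^\circ$ satisfies every cut recorded at this level. The level is then never left, a contradiction.

*The number of rounds is finite.* Suppose that infinitely many rounds are played at the final level, with hypotheses $\chi_j$ and end times $t_j$ for $j\ge1$. Below, $c$ denotes constants independent of $j$. The steps that use $P_\delta$ do not increase $\|d_t\|$. Each round has at most $N$ other steps, and the increments of $d$ are bounded. Thus $\max_{t\le t_j}\|d_t\|\le cj$.

Write $X(\chi)=(1,\Pi,\Theta,\Theta_1\Pi,\dots,\Theta_\ell\Pi)\in\mathbb R^q$ and $X_j=X(\chi_j)$. There are linear maps $Y_t$ with $Y_tX(\chi)=(d_t^\Pi,\,z_t-\hat z_t^\chi)$ and $\|Y_{t_j}\|\le cj$. Define the nondecreasing sequence of norms

$$|X|_j=\max\Big\{\|X\|,\ \max_{k<j}\|Y_{t_k}X\|\Big\}\le cj\|X\|.$$

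Step 1 gives $|X_j|_j\le c$. Each round $k<j$ ended either with a cut that $\chi_j$ satisfies, or with $\|d^{\Pi_k}_{t_k}\|>b$, whereas $\|d^{\Pi_j}_{t_k}\|\le b/2$. Therefore

$$|X_j-X_k|_j\ge\alpha:=\min\{\varepsilon/4,\,b/2\}\qquad\text{for }k<j.$$

Divide the indices successively into maximal blocks on which $|\cdot|_j\le2|\cdot|_{j_0}$, where $j_0$ is the first index of the block. In the norm $|\cdot|_{j_0}$, the points of a block are bounded by $c$ and are $\alpha/2$-separated. A block thus has at most $(1+4c/\alpha)^q$ elements.

Let $\mathcal U_j$ be the unit ball of $|\cdot|_j$, and let $j$ start the block following that of $j_0$. There is a linear functional that is at most 1 on $\mathcal U_j$ and whose maximum over $\mathcal U_{j_0}$ exceeds 2. Let $\bar X$ be a maximizer. The functional exceeds 1 on $\frac34\bar X+\frac14\mathcal U_{j_0}\subseteq\mathcal U_{j_0}$, so

$$\operatorname{vol}\mathcal U_j\le(1-4^{-q})\operatorname{vol}\mathcal U_{j_0}.$$

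Hence $\operatorname{vol}\mathcal U_j$ decays exponentially in $j$. This contradicts $\mathcal B(0,1/(cj))\subseteq\mathcal U_j$.

*The last round.* If any round is played, the last one never ends. From time $s+N_2$ on, it satisfies $\|d_t\|\le\max\{0,\|d_{t-1}\|-\delta\}$. Thus $d_t$ eventually vanishes, and (4) gives $z_t-z_t^\circ\to0$. $\square$

## 6. Examples and filter design

### 6.1 Design for polytopic constraints

Let $\mathcal Z$ be a compact polytope. Suppose that the constraint tightening of Chisci et al. (2001), which is also used by Didier et al. (2024), has a nonempty feasible set for a polytope $\mathcal W'\supseteq\mathcal W+\mathcal B(0,\sigma)$. This set has the form $S_1(x,u)+S_2v\le c$, where $u$ is the first planned input and $v$ collects the others. The design is recursively feasible: if $(x,u,v)$ is feasible, then the problem is feasible at $Ax+Bu+w'$ for all $w'\in\mathcal W'$.

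The projection $\mathcal C$ of this set onto $(x,u)$ therefore satisfies Assumption 1. It need not be computed, since the constraint in (8) is equivalent to

$$S_1\big((x_t,u)-(1-\theta_t)\hat z_t\big)+S_2v\le\theta_tc\quad\text{for some }v.$$

Algorithm 1 thus requires linear filtering of the stored corrections, and linear and quadratic programs of the size of the original safety filter.

### 6.2 Limits of recovery

The following examples use $x_{t+1}=u_t\in\mathbb R^m$, $\mathcal W=\{0\}$ and $\mathcal Z=\mathcal C=\mathcal B(0,2)\times\mathcal B(0,1)$. Assumption 1 holds with $\sigma=1$. A filter is *safe* if it always ensures $z_t\in\mathcal Z$.

**Proposition 12.** In each of the following statements, the controller and the initial state can be chosen such that $z_t^\circ$ is constant and lies in $\mathcal C_{1/2}$ for all $t\ge2$.

(a) Let $m=2$. For every safe memoryless filter $u=\varphi(x,p)$ that is continuous in $x$, there is a stabilizing static affine controller under which it intervenes at every step.

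(b) Let $m=1$. There is a stabilizing controller (3) with $F=2$ under which every safe filter intervenes at every step.

(c) Let $m\ge2$ and $\kappa\ge100$. Consider the feedback laws $\pi$ that have a fixed point in $\mathcal B(0,\frac12)$ and are $\frac12$-contractions in an inner product norm with $\|x\|\le\|x\|_\pi\le\kappa\|x\|$. Every safe filter, even a randomized one, needs at least $\frac12\big((\kappa/50)^{m-1}-1\big)$ interventions in expectation for some such $\pi$.

*Proof.* Let $p^*=(2,0,\dots,0)$.

(a) By Brouwer's theorem, there is $\bar x\in\mathcal B(0,1)$ with $\varphi(\bar x,p^*)=\bar x$. Choose $x^*\in\mathcal B(0,\frac12)$ off the line through $\bar x$ and $p^*$. Define $L$ by $L(\bar x-x^*)=p^*-x^*$ and $L(p^*-x^*)=0$, and let $p=x^*+L(x-x^*)$. Since $L^2=0$, the unfiltered loop reaches $x^*$ in two steps. The filtered loop started at $\bar x$ stays there.

(b) Let $\eta_{t+1}=2\eta_t+x_t$ and $p_t=-4\eta_t-2x_t$, with $x_0=0$ and $\eta_0=2$. The unfiltered loop is nilpotent. Under a safe filter, $|x_t|\le1$, so that $\eta_t\ge2$ and $p_t\le-6$ for all $t$.

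(c) Let $\beta=5/\kappa$. A maximal $5\beta$-separated subset $\{x_1^*,\dots,x_Q^*\}$ of the points of $\mathcal B(0,\frac12)$ with first coordinate zero has $Q\ge(\kappa/50)^{m-1}$ elements. Let $\mathcal L_j$ be the line through $x_j^*$ and $p^*$, and set

$$\pi_j(x)=x_j^*+\min\{1,\operatorname{dist}(x,\mathcal L_j)/\beta\}\,(p^*-x_j^*).$$

Then $\pi_j\circ\pi_j\equiv x_j^*$. In the norm that weights the directions orthogonal to $\mathcal L_j$ by $\kappa$, the Lipschitz constant of $\pi_j$ is at most $\|p^*-x_j^*\|/(\beta\kappa)\le\frac12$.

The tubes $\{x\in\mathcal B(0,1):\operatorname{dist}(x,\mathcal L_j)<\beta\}$ are pairwise disjoint. To see this, write a point of the $j$-th tube as $x=p^*+\xi(x_j^*-p^*)+e$ with $\|e\|<\beta$. Let $x^{(1)}$ be its first coordinate, let $x'$ be $x$ with that coordinate set to zero, and let $\xi_0=1-x^{(1)}/2\ge\frac12$. Then $|\xi-\xi_0|<\beta/2$ and $\|x'-\xi_0x_j^*\|<5\beta/4$. Hence $\|x'/\xi_0-x_j^*\|<5\beta/2$, which holds for at most one $j$.

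Fix the random choices of the filter and run it from $x_0=0$ with $p_t\equiv p^*$. Let $\tau_j\le\infty$ be the first time at which the state is in the $j$-th tube. The finite $\tau_j$ are distinct, so $\sum_j\tau_j\ge Q(Q-1)/2$. Under $\pi_j$, the trajectory is the same up to time $\tau_j$, and every earlier step is an intervention. Averaging over $j$ and the random choices proves the claim. $\square$

The order $\kappa^{\Theta(m)}$ in (c) is tight. Take a net of $\mathcal B(0,\frac12)$ with mesh $1/(2\kappa)$ and at most $(2\kappa+1)^m$ points, and move to its next point at each rejected proposal. From the net point nearest to the fixed point, the state stays within distance $\frac12$ of that fixed point, so no further proposal is rejected.

## 7. Conclusion

For linear systems with a convex, strictly recursively feasible safety filter, stability can be preserved without knowing the controller or its objective. One filter recovers the unfiltered response of every stabilizing linear controller with bounded output, provided that this response is eventually safe with a margin, and its number of interventions is polynomially bounded. A second filter achieves recovery under unknown integral action. The examples show that continuous memoryless filters do not suffice, that exponentially unstable controllers cannot be included in general, and that the polynomial bound does not extend to contractive nonlinear controllers. Nonlinear plants, other controller modes on the unit circle, and a polynomial bound under integral action remain open.
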